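# AIC for many-regressor nonlinear regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an Akaike criterion for logit and similar index regressions in which the number of regressors may be proportional to the sample size. The regressors are fixed. The outcomes are independent and bounded, with unknown and unequal distributions. The ideal penalty involves these entire distributions, and we show that it can nevertheless be estimated. The main requirements are that one encompassing model be asymptotically correct, that its leverages lie below a sufficiently small constant, and that the design be diffuse and robust to deletion of rows. Under these requirements, regularity conditions and growth restrictions on the candidate set, the feasible criterion is asymptotically optimal, however misspecified the other candidates are. A leverage bound alone cannot suffice: in a fractional logit regression with fixed effects, there are arbitrarily small fixed leverages at which no selection rule is asymptotically optimal.

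**Keywords:** nonlinear regression, logit, model selection, Akaike information criterion, many regressors, heteroskedasticity, asymptotic optimality.

> *Since all models are wrong the scientist must be alert to what is importantly wrong.*
>
> Box (1976, p. 792)

## 1 Introduction

The penalty of Akaike (1973) measures how much better a fitted model explains its own sample than a fresh sample with the same regressors. Anatolyev (2026) computes this quantity for linear regressions with many regressors and unknown heteroskedasticity. His criterion, AICm, depends on weighted averages of the individual error variances, which the leave-out method of Kline, Saggio and Sølvsten (2020) can estimate. He names nonlinear regression as the next problem and raises two doubts. The penalty may involve more than variances, and an extension may be confined to models whose dimension is negligible relative to the sample size.

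The difficulty is that, with proportionally many regressors, the error in a typical fitted index does not vanish. No Taylor expansion around the true index is then accurate. A leave-one-out prediction is also no longer unbiased for the conditional mean, and this unbiasedness is what makes AICm feasible. Cross-validation does not resolve the problem. It targets prediction at new regressor values, which in this regime differs from Akaike's target at first order (Rosset and Tibshirani 2020).

We show that a feasible and asymptotically optimal criterion exists for such models. We call it AICg, with 'g' for 'generalized'. We assume that the outcomes are independent and bounded, that the widest model is asymptotically correct, and that its leverages are below a small constant that does not depend on the sample size. The design must also survive the deletion of a small fraction of its rows, and its weighted hat matrices must have small off-diagonal entries. We verify these design conditions for a broad class of non-Gaussian regressors.

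The construction uses an auxiliary fit of the widest model. Its leave-one-out indices behave like the true indices observed with normal measurement errors. The variances of these errors, and their covariances with the leave-one-out indices of each candidate, can be recovered from the data. A bivariate deconvolution then yields the penalty without estimating any outcome distribution.

We also show that some condition beyond small leverage is unavoidable. With fixed effects for groups of a fixed large odd size, two data generating mechanisms can be observationally equivalent and yet rank two models in opposite orders.

The identification of Akaike's gap with a covariance penalty is due to Efron (1986), and our notion of optimality is that of Li (1987), Andrews (1991) and Shao (1997). Jackknife corrections for nonlinear estimators require a dimension of smaller order than the sample size (Cattaneo, Jansson and Ma 2019; Lin et al. 2024). The proportional theory of El Karoui et al. (2013) and Sur and Candès (2019) exploits randomness of the regressors. So do its developments for functionals of generalized linear models (Chen, Liu and Mukherjee 2024), non-Gaussian designs (Yaakoubi et al. 2026) and logistic prediction error (Park and Lee 2026). We know of no earlier feasible optimal criterion for a nonlinear mean with proportionally many fixed regressors and unknown heteroskedasticity.

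Several ingredients are borrowed. The leave-one-out formulas are those of the cavity method (Opper and Winther 2001; El Karoui et al. 2013; Rahnama Rad and Maleki 2020). Corrected scores and deconvolution come from the measurement error literature (Stefanski and Carroll 1987, 1990; Nakamura 1990). Our covariance equations are nonlinear relatives of those in Rao (1970) and Cattaneo, Jansson and Newey (2018). The normal approximation adapts the resampling argument of Chatterjee (2008).

Section 2 states the setup and derives the ideal penalty. Section 3 makes it feasible. Section 4 gives the optimality and impossibility theorems, and Section 5 concludes. All proofs are in the Appendix.

## 2 Many-regressor nonlinear AIC

### 2.1 Setup

The outcomes $y_1,\dots,y_n\in[0,1]$ are independent, with
$$E[y_i]=g_i=G(\eta_i),\qquad var(y_i)=\sigma_i^2,\qquad e=y-g,$$
where $G$ is a known distribution function. The distributions of the $y_i$ are unknown and may all differ. Scalar functions act on vectors entrywise.

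The widest model has a nonrandom $n\times m$ regressor matrix $X$ of rank $m$. Its column space is $V$, its projection matrix is $P$, and $M=I_n-P$. A candidate $q\in Q$ has a matrix $X(q)$ of $m(q)\ge1$ linearly independent columns in $V$, with column space $V(q)$ and projection $P(q)$. We reserve the label $0\notin Q$ for an auxiliary fit with $X(0)=X$. The widest model may also be a candidate.

Let $A'=G$. The fitted index $\theta^q$ maximizes the quasi-loglikelihood
$$\ell(\theta)=\sum_{i=1}^n\big(y_i\theta_i-A(\theta_i)\big)$$
over $V(q)$, so that $X(q)'(y-G(\theta^q))=0$. Its loss is $L(q)=\mathcal L(\theta^q)$, where
$$\mathcal L(\theta)=\sum_{i=1}^n\big(A(\theta_i)-A(\eta_i)-g_i(\theta_i-\eta_i)\big).$$
For logistic $G$, this is the usual binary or fractional logit estimator (Papke and Wooldridge 1996), and $\mathcal L$ is the Bernoulli Kullback–Leibler divergence. For normal $G$, it is the unweighted moment estimator of a probit mean.

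The expected gap between the in-sample and out-of-sample values of $\ell(\theta^q)$ is
$$\Omega(q)=\sum_{i=1}^n cov(y_i,\theta_i^q),$$
and the ideal AICg penalty is $2\Omega(q)/n$. Under our assumptions, all fits exist on an event whose complement has exponentially small probability (Lemma E). Inside expectations, they are set to zero off this event.

### 2.2 Assumptions

Let $N$ denote a standard normal variable.

**Assumption 1.** *For some $s_0>0$ there is a smooth function $\psi(y,u,s)$ on $[0,1]\times\mathbb R\times[0,s_0]$, affine in $y$ and bounded together with each of its derivatives, such that $\psi(y,u,0)=y-G(u)$, $\partial_u\psi<0$, and*
$$E\big[\psi(G(t),\,t+\sqrt s\,N,\,s)\big]=0\quad\text{for all }t,s. \tag{2.1}$$

For normal $G$, take $\psi=y-G(u/\sqrt{1-s})$ with $s_0=1/2$. For logistic $G$, take
$$\psi=y\,[1-G(u+s/2)]-(1-y)\,G(u-s/2).$$
In the latter case (2.1) follows from $G(x)=e^x(1-G(x))$ by tilting the normal density.

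**Assumption 2.** *For positive constants $B,\alpha,\kappa$ not depending on $n$:*

*(i) $\|\eta\|^2\le Bn$, and $\sigma_i^2\ge1/B$ for all but at most $\alpha n$ indices;*

*(ii) $\max_iP_{ii}\le\kappa$, and $\sum_iP_{ii}(q)^2\le B\,m(q)^2/n$ for all $q\in Q$;*

*(iii) $\sum_{i\notin I}\theta_i^2\ge\alpha\|\theta\|^2$ whenever $\theta\in V$ and $|I|\le\alpha n$.*

The second half of (ii) is a weaker form of Assumption 2(ii) in Anatolyev (2026). Part (iii) ensures that observations with extreme indices, which carry little information, do not monopolize any direction of $V$.

We identify vectors of weights with diagonal matrices. Call $\Lambda$ *$\lambda$-admissible* if $0\le\Lambda_i\le1/\lambda$ for all $i$, and $\Lambda_i\ge\lambda$ for all but at most $\alpha n$ indices. Define
$$J(q,\Lambda)=X(q)\big(X(q)'\Lambda X(q)\big)^{-1}X(q)',$$
$$\Xi(\lambda)=\sup\ \frac1n\sum_{j=1}^n\max_{l\ne j}\big[J(q_1,\Lambda_1)\,D\,J(q_2,\Lambda_2)\big]_{lj}^2 .$$
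The supremum is over $q_1,q_2\in Q\cup\{0\}$, $\lambda$-admissible $\Lambda_1,\Lambda_2$, and diagonal $D$ with entries in $[-1,1]$. Thus $\Xi$ depends on the design alone.

The following conditions refer to a sequence $\xi=\xi_n\to0$ with $\xi\ge n^{-1/2}$.

**Condition D:** $\Xi(\lambda)=O(\xi^2)$ *for each fixed $\lambda\in(0,1)$.*

**Condition W:** $\eta'M\eta/n=O(\xi^2)$.

**Condition Q:** $|Q|=O(\xi^{-k})$ *for some fixed $k$.*

Condition D says that the design is *diffuse*: a typical fitted value may depend substantially on its own outcome, but on no single other outcome. Condition W asks only the widest model to be asymptotically correct.

In what follows, "$\kappa$ is small" means $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $\psi$, $B$ and $\alpha$. In particular, $m/n$ may converge to a positive number.

### 2.3 AICg penalty

For a matrix $J=J(q,\Lambda)$, put
$$K_{lj}=\frac{J_{lj}}{1-\Lambda_jJ_{jj}},\qquad c_j=K_{jj}. \tag{2.2}$$
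Let $J^q,K^q,c^q$ correspond to the fitted weights $\Lambda^q=G'(\theta^q)$, and let $r^q=y-G(\theta^q)$. Define $\rho(y,u,c)$, for $c\in[0,1]$, as the unique solution of
$$\rho=y-G(u+c\rho).$$
It is the residual of an observation with outcome $y$, leave-one-out index $u$ and self-influence $c$.

**Theorem Ag.** *Let Assumptions 1 and 2 and Condition D hold, with $\kappa$ small. Put $h_j^q=E[c_j^q]$. Let $u_j^{*q}$ be normal, independent of $y_j$, with the mean and variance of $\theta_j^q-h_j^qr_j^q$. Then, uniformly in $q\in Q$,*
$$\Omega(q)=\sum_{j=1}^nh_j^q\;cov\big(y_j,\ \rho(y_j,u_j^{*q},h_j^q)\big)+O\big(m(q)\sqrt\xi\big). \tag{2.3}$$

### 2.4 Special cases

Since $\rho=y-G(u)+O(c)$ and $h_j^q=O(P_{jj}(q))$, the sum in (2.3) equals
$$\sum_jh_j^q\sigma_j^2+O\big(m(q)^2/n\big).$$
When $m(q)=o(n)$, the penalty is therefore a weighted sum of individual variances, like those of Takeuchi (1976) and AICm. When $m(q)$ is proportional to $n$, this simplification is unavailable. Because $\rho$ is nonlinear in $y$, formula (2.3) involves the whole distribution of each outcome.

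Under Assumption 2(iii), $\Xi(\lambda)=O(\max_iP_{ii}^2)$, so every design with vanishing leverages is diffuse. The next result gives diffuse designs with proportionally many regressors.

**Proposition D.** *Let the rows of $X$ be independent, with $E[x_ix_i']=I_m$. Let each row be the image of a standard normal vector, of any dimension, under a $B_0$-Lipschitz map. Let $Q$ consist of polynomially many nonrandom subspaces of coefficients. There are $\kappa_1,\alpha,B,C>0$, depending only on $B_0$, such that if $m\le\kappa_1n$, then almost surely for all large $n$:*

*(i) $\max_iP_{ii}\le C(m+\log n)/n$;*

*(ii) the second half of Assumption 2(ii) holds, and so does Assumption 2(iii).*

*Moreover, Condition D holds almost surely with $\xi^2=n^{-1}\log n$.*

The regressors may be non-Gaussian and nonlinearly dependent, and may include a constant. The normalization need only hold after an invertible linear transformation, which the researcher does not have to know.

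## 3 Feasible AICg

### 3.1 Construction

The covariance in (2.3) equals $E[y_j\rho]-g_jE[\rho]$. The first term has an obvious sample analogue. We estimate the second in three steps.

*Step 1: the auxiliary fit.* Given vectors $h^0,s^0$, find $\theta^0\in V$ and $r^0\in\mathbb R^n$ such that
$$X'r^0=0,\qquad r_j^0=\psi(y_j,u_j^0,s_j^0),\qquad u_j^0=\theta_j^0-h_j^0r_j^0. \tag{3.1}$$
For small $h^0$, this is a strictly convex minimization problem. Put
$$w_j^0=-\partial_u\psi(y_j,u_j^0,s_j^0),\qquad \Lambda_j^0=\frac{w_j^0}{1-h_j^0w_j^0},$$
and obtain $J^0,K^0,c^0$ from $X$ and $\Lambda^0$ by (2.2).

*Step 2: the error covariances.* For $a\in Q\cup\{0\}$ and vectors $h^a,s^a$, define
$$v_l^a=(1+h_l^0\Lambda_l^0)(1+h_l^a\Lambda_l^a)\,r_l^0r_l^a-s_l^a\Lambda_l^0\Lambda_l^a,\qquad z_j^a=\sum_{l\ne j}K_{lj}^0K_{lj}^a\,v_l^a .$$
First solve, by iteration from zero and refitting (3.1) at each iteration,
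$$h^0=c^0,\qquad s^0=\max(z^0,0). \tag{3.2}$$
Then, for each candidate, solve
$$h^q=c^q,\qquad s^q=z^q, \tag{3.3}$$
which is linear in $s^q$. Lemma F shows that these iterations converge geometrically, except with exponentially small probability. When they do not, the criterion may be defined arbitrarily.

Mark the solutions with hats, and let $\hat u^a=\theta^a-\hat h^ar^a$, evaluated at these solutions. The index $\hat u_j^0$ will behave like $\eta_j$ plus a normal error. The number $\hat s_j^0$ estimates the variance of this error, and $\hat s_j^q$ estimates its covariance with $\hat u_j^q$.

*Step 3: deconvolution.* Fix a real Schwartz kernel $\varphi$ with $\int\varphi=1$ whose Fourier transform is supported in $[-1,1]$. Write $f_T(u)=\int f(u-x/T)\varphi(x)\,dx$, and let $\rho_T$ be $\rho$ smoothed in this way in its second argument. Define
$$\Psi(y,u,u';s,s',c)=y\,\rho(y,u',c)-\exp\Big(-\frac s2\,\partial_u^2-s'\,\partial_u\partial_{u'}\Big)\big[G_T(u)\,\rho_T(y,u',c)\big].$$
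The exponential is a power series in the derivatives. It converges because, by Bernstein's inequality, the $l$th derivatives of $G_T$ and $\rho_T$ are bounded by a constant times $T^l$.

The feasible criterion is
$$AIC_g^F(q)=-\frac2n\,\ell(\theta^q)+\frac2n\,\hat\Omega(q),\qquad \hat\Omega(q)=\sum_{j=1}^nc_j^q\,\Psi\big(y_j,\hat u_j^0,\hat u_j^q;\hat s_j^0,\hat s_j^q,c_j^q\big).$$
The cutoff must satisfy
$$T\to\infty,\qquad T^2=o\big(\log(1/\xi)\big). \tag{3.4}$$
If $\xi$ decays polynomially, $T=(\log n)^{1/3}$ will do.

### 3.2 Asymptotic equivalence

**Theorem Fg.** *Let Assumptions 1 and 2, Conditions D, W and Q, and (3.4) hold, with $\kappa$ small. Then*
$$\max_{q\in Q}\frac{|\hat\Omega(q)-\Omega(q)|}{m(q)}=O_P\Big(\frac1T\Big).$$

The candidates need not be even approximately correct, because the information about $g$ comes from the auxiliary fit. The same argument gives a nonlinear counterpart of the leave-out variance estimates.

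**Corollary Fv.** *Under the conditions of Theorem Fg, put*
$$\hat g_j=\big[\exp(-\tfrac12\hat s_j^0\,\partial^2)\,G_T\big](\hat u_j^0),\qquad\hat\sigma_j^2=y_j(y_j-\hat g_j).$$
*For any nonrandom weights with $\sum_j\omega_j^2\le n$, we have $n^{-1}\sum_j\omega_j(\hat\sigma_j^2-\sigma_j^2)=O_P(1/T)$.*

## 4 Asymptotic properties

### 4.1 Asymptotic optimality

Let $\hat q$ minimize $AIC_g^F$ over $Q$. Measure the complexity and misspecification of a candidate by
$$R(q)=m(q)+\min_{\theta\in V(q)}\mathcal L(\theta).$$

**Theorem Og.** *Let Assumptions 1 and 2, Conditions D, W and Q, and (3.4) hold, with $\kappa$ small. Suppose that $\sum_{q\in Q}R(q)^{-k}\to0$ for some fixed $k\ge1$. Then*
$$\frac{L(\hat q)}{\min_{q\in Q}L(q)}\to^P1.$$

The summability requirement is of the kind used by Li (1987). For strictly nested candidates it reduces to $\min_qR(q)\to\infty$. The candidate set may mix small models with models of dimension proportional to $n$, and models of either kind may remain misspecified in the limit.

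### 4.2 Small leverage is not enough

Let $G$ be logistic, and let $X$ consist of dummies for $n/\tau$ groups of $\tau$ observations, so that $P_{ii}=1/\tau$. Let $Q$ contain this model and the intercept-only model. Let $\mathcal P_n$ be the class of distributions with independent $y_i\in\{1/4,3/4\}$ whose means lie in $[1/3,2/3]$ and are constant within groups.

**Theorem I.** *For every sufficiently large odd $\tau$ there is $\epsilon>0$ such that every selection rule $\tilde q$, randomized or not, satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\ \Pr\Big\{L(\tilde q)\ge(1+\epsilon)\min_{q\in Q}L(q)\Big\}\ge\frac12 .$$

Here the widest model is exactly correct, and Assumption 2(i,ii) holds with $\kappa=1/\tau$ and an absolute $B$. Averages of the individual variances are also estimable, from the within-group sample variances. The only hypotheses of Theorem Og that fail are Assumption 2(iii) and Condition D. They therefore cannot both be dropped, however small a fixed bound is placed on the leverages.

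## 5 Concluding remarks

For bounded outcomes and logit-type links, Akaike's method extends to models whose dimension is a small positive fraction of the sample size, provided that the design is diffuse and robust. The penalty involves the full outcome distributions, but one asymptotically correct mean model suffices to estimate it for every candidate. With group dummies, by contrast, optimal selection can be impossible.

Several questions remain. Our constant $\kappa_0$ comes from contraction arguments, and we do not know the largest admissible leverage. The rate in Theorem Fg is only logarithmic, and we make no claim about finite-sample performance. We have not treated unbounded outcomes. Finally, we have not characterized the designs that lie between the diffuse case and the grouped case.

## A Appendix

Assumptions 1 and 2 and Condition D are in force until the proof of Proposition D. Constants $C$ depend only on $\psi,B,\alpha$, on $p$ in $L^p$ bounds, and on $\varphi$ in bounds involving $\Psi$. They never depend on $\kappa$, $n$ or $q$. We take $\kappa$ small and $n$ large. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\iota_j$ for the $j$th basis vector.

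For arrays of scalars or vectors, random or not, we write
$$Y_j\approx Y_j'\quad\text{if}\quad\sum_{j=1}^nE\|Y_j-Y_j'\|^2\le Cn\xi^2 .$$

Fix a candidate $q$, and let $a,b\in\{0,q\}$. The parameters $(h^a,s^a)$ range over the box $\mathcal B$ in which all entries are at most $\sqrt\kappa$ in absolute value and $h^0,h^q,s^0\ge0$.

Write $r_j^a=f_j^a(y_j,\theta_j^a)$. Here $f_j^q(y,t)=y-G(t)$, and $f_j^0(y,t)$ solves $f=\psi(y,t-h_j^0f,s_j^0)$. By the implicit function theorem, these functions are bounded and have bounded derivatives in $y$, $t$ and the parameters. The slope $-\partial_tf_j^a$ is positive, is bounded away from zero for bounded $t$, and equals $\Lambda_j^a$ at the fit.

Put $u_j^a=\theta_j^a-h_j^ar_j^a$. Then $r_j^a=\rho_j^a(y_j,u_j^a)$, where $\rho_j^0=\psi(\cdot,\cdot,s_j^0)$ and $\rho_j^q=\rho(\cdot,\cdot,h_j^q)$. The slope $w_j^a=-\partial_u\rho_j^a(y_j,u_j^a)$ satisfies
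$$w_j^a=\frac{\Lambda_j^a}{1+h_j^a\Lambda_j^a},\qquad(1-h_j^aw_j^a)(1+h_j^a\Lambda_j^a)=1 .$$

### A.1 Auxiliary Lemmas

**Lemma E.** The function $\mathcal L$ has a minimizer $\eta^a$ on $V(a)$. There are constants $\lambda,\varsigma,C_1>0$ with the following properties.

(i) On $\mathcal Y=\{\|Pe\|\le\varsigma\sqrt n\}$, for all parameters in $\mathcal B$, the fits exist and are unique. They and the $\eta^a$ lie in the ball of radius $C_1\sqrt n$, and $\|\theta^q-\eta^q\|\le C\|P(q)e\|$.

(ii) Slopes $-\partial_tf_j^a$, evaluated or averaged between the $j$th coordinates of two points of this ball, form $\lambda$-admissible weights.

(iii) The event $\mathcal Y'=\{\|Pe\|\le\varsigma\sqrt n/2\}$ has probability at least $1-Ce^{-n/C}$.

**Proof of Lemma E.** Each summand of $\mathcal L(\theta)$ is nonnegative. It is at least $(|\theta_i|-C)/C$ when $\eta_i^2\le2B/\alpha$, which holds for all but $\alpha n/2$ indices. Hence $\mathcal L(\theta)\le\mathcal L(0)\le Cn$ forces $|\theta_i|\le C$ for all but $\alpha n$ indices. For $\theta\in V$, Assumption 2(iii) then gives $\|\theta\|\le C_0\sqrt n$. So $\eta^a$ exists and obeys this bound.

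Put $C_1=C_0+1$. Two points of the ball both have coordinates bounded by $C_1\sqrt{2/\alpha}$ outside a set of at most $\alpha n$ indices. This proves (ii).

Consequently, $\theta\mapsto-P(a)f^a(y,\theta)$ is the gradient of a strictly convex function on $V(a)$, with modulus of strong convexity $\alpha\lambda$ on the ball. At $\eta^a$ the gradient has norm $\|P(q)e\|$ if $a=q$, and at most $\|Pe\|+C\sqrt{\kappa n}$ if $a=0$. Take $\varsigma=\alpha\lambda/2$. On $\mathcal Y$ these norms are below $\alpha\lambda\sqrt n$. The minimizer therefore exists, and its distance from $\eta^a$ is at most the gradient norm divided by $\alpha\lambda$. This proves (i).

Finally, $\|Pe\|$ is a convex 1-Lipschitz function of $y$ with $E\|Pe\|^2\le\kappa n$. Such a function of independent variables in $[0,1]$ has sub-Gaussian deviations with an absolute constant (Talagrand 1996), which gives (iii). □

We fix this $\lambda$. Multiplying $\xi$ by a constant, we may assume $\Xi(\lambda)\le\xi^2$, and also $\eta'M\eta\le n\xi^2$ under Condition W.

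Off $\mathcal Y$ we set $\theta^a=0$, which keeps the weights admissible. Pointwise estimates below are made for outcome vectors in $\mathcal Y'$, which remain in $\mathcal Y$ when one coordinate is changed. All variables are bounded by a power of $n$. Hence the complement of $\mathcal Y'$ contributes exponentially small terms to every moment, and we absorb these without further comment.

Let $F$ be a function of $n$ independent arguments, each of which may be a vector. Let $\Delta_kF$ be its change when argument $k$ is replaced, and let $\Delta F$ be the matrix with columns $\Delta_kF$. If the replacements are independent copies, then for $p\ge2$,
$$\big\|\,\|F-EF\|\,\big\|_p\le C\,\big\|\,\|\Delta F\|_F\big\|_p. \tag{A.1}$$
For scalar $F$ this follows from Theorem 2 of Boucheron et al. (2005). For vector $F$, apply the scalar case to $\|F-EF\|$, and bound its mean by using $p=2$ coordinatewise.

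Call $F$ *stable* if $\|\Delta F\|\le C$ for all replacements. Suppose that each $F_j$ is a function, with bounded first and second derivatives, of argument $j$ and of the $j$th coordinates of finitely many stable vectors. Then $F$ is stable. Indeed, the linear Taylor terms have bounded operator norm. The remainders are bounded by squared differences, so their matrix has bounded absolute row and column sums.

We next record some algebra. For admissible $\Lambda$, the matrix $J=J(q,\Lambda)$ satisfies $0\preceq J\preceq CP(q)$. Thus
$$\|J\iota_j\|^2\le CP_{jj}(q),\qquad J_{lj}^2\le CP_{ll}(q)P_{jj}(q),\qquad\Lambda_jJ_{jj}\le1/2 .$$
A superscript $(j)$ means that weight $j$ is set to zero. Let $K_j$ be column $j$ of $K$. The Sherman–Morrison formula gives
$$K_j=J^{(j)}\iota_j=(1+c_j\Lambda_j)J\iota_j,\qquad J^{(j)}=J+\Lambda_jK_j\iota_j'J. \tag{A.2}$$
For two such matrices and a bounded diagonal $D$, put $Z_j=J_1^{(j)}D^{(j)}K_{2,j}$ and $z_j=\iota_j'Z_j$. By (A.2),
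$$J_1DJ_2\iota_j=\frac1{1+c_{2,j}\Lambda_{2,j}}\Big(Z_j+\frac{D_jc_{2,j}-\Lambda_{1,j}z_j}{1+c_{1,j}\Lambda_{1,j}}\,K_{1,j}\Big). \tag{A.3}$$
Let $\chi_j$ be the largest absolute entry of $K_{1,j},K_{2,j},Z_j$ outside position $j$. For a single matrix, let $\zeta_j^2=\sum_{l\ne j}K_{lj}^4$.

**Lemma R.** (i) $\sum_j\chi_j^2\le Cn\xi^2$. For a candidate $q$, also $\sum_j\zeta_j^2/P_{jj}(q)\le Cm(q)\xi$, with the convention $0/0=0$.

(ii) If $\tilde\Lambda$ is admissible and $\sum_l(\tilde\Lambda_l-\Lambda_l)^2\le C$, then $\|\tilde K_j-K_j\|\le C\chi_j$ and $|\tilde c_j-c_j|\le C\zeta_j$.

(iii) Let $\Lambda_1,\Lambda_2,D$ be stable, and let $Y_j$ be one of $K_{1,j},K_{2,j},Z_j$. For every unit vector $\omega$,
$$\sum_k(\omega'\Delta_kY_j)^2\le C\chi_j^2,\qquad\sum_k(\Delta_kc_j)^2\le C\zeta_j^2 .$$
In particular, $c_j\approx Ec_j$ and $z_j\approx Ez_j$. For any bounded random scalars $\phi_j$,
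$$E[\phi_jY_j]\approx E[\phi_j]\,E[Y_j], \tag{A.4}$$
with error bounds that depend on $\phi_j$ only through its bound.

**Proof of Lemma R.** (i) The first claim follows from the definition of $\Xi$, the identity $J=J\Lambda J$, and (A.2)–(A.3). For the second, $\zeta_j^2/P_{jj}(q)$ is bounded both by $C\chi_j^2$ and by $C\sum_lK_{lj}^2P_{ll}(q)$. Since $\sum_jK_{lj}^2\le CP_{ll}(q)$, Assumption 2(ii) bounds the sum over $j$ by
$$C\min\{n\xi^2,\ m(q)^2/n\}\le Cm(q)\xi .$$

(ii) Let $\mathcal D=\tilde\Lambda^{(j)}-\Lambda^{(j)}$. Omitting the superscript $(j)$, the resolvent identity reads
$$\tilde J-J=-\tilde J\mathcal DJ=-J\mathcal DJ+J\mathcal D\tilde J\mathcal DJ. \tag{A.5}$$
The first form gives $\|\tilde K_j-K_j\|\le C\|\mathcal DK_j\|\le C\chi_j$. The second gives $|\tilde c_j-c_j|\le C\sum_{l\ne j}|\mathcal D_l|K_{lj}^2\le C\zeta_j$.

(iii) Let $\mathbf X=\mathrm{diag}(X(q_1),X(q_2))$ and
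$$\mathbf W=\begin{pmatrix}\Lambda_1^{(j)}&-D^{(j)}\\0&\Lambda_2^{(j)}\end{pmatrix},\qquad\mathbf J=\mathbf X(\mathbf X'\mathbf W\mathbf X)^{-1}\mathbf X'=\begin{pmatrix}J_1^{(j)}&J_1^{(j)}D^{(j)}J_2^{(j)}\\0&J_2^{(j)}\end{pmatrix}.$$
Group the $2n$ coordinates into $n$ pairs, so that $\mathbf W$ has $2\times2$ diagonal blocks $\mathbf W_l$. The vector $Y_j$ is part of a column $\mathbf k$ of $\mathbf J$, and $\|\mathbf k_l\|\le2\chi_j$ for $l\ne j$. Pad $\omega$ with zeros and put $\mathbf b=\mathbf J'\omega$.

Identity (A.5) holds for $\mathbf J$, so
$$|\omega'\Delta_kY_j|\le\Big|\sum_{l\ne j}\mathbf b_l'(\Delta_k\mathbf W_l)\mathbf k_l\Big|+C\,\|(\Delta_k\mathbf W)'\mathbf b\|\,\|(\Delta_k\mathbf W)\mathbf k\| .$$
By stability, the squares of the first term sum over $k$ to at most $C\sum_{l\ne j}\|\mathbf b_l\|^2\|\mathbf k_l\|^2\le C\chi_j^2$. Stability also bounds the sum of $\|\Delta_k\mathbf W_l\|^2$ over either index. Hence $\|(\Delta_k\mathbf W)\mathbf k\|\le C\chi_j$ and $\sum_k\|(\Delta_k\mathbf W)'\mathbf b\|^2\le C$. This proves the first inequality.

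For $c_j$, both vectors equal $K_j$. The first term contributes $C\zeta_j^2$. By the Cauchy–Schwarz inequality, the second contributes
$$C\sum_k\Big(\sum_{l\ne j}(\Delta_k\Lambda_l)^2K_{lj}^2\Big)^2\le C\sum_k\sum_{l\ne j}(\Delta_k\Lambda_l)^2K_{lj}^4\le C\zeta_j^2 .$$
Now (A.1) gives $var(\omega'Y_j)\le CE\chi_j^2$ for all unit $\omega$. The remaining claims follow from (i) and the Cauchy–Schwarz inequality. □

**Lemma P.** For nonrandom parameters in $\mathcal B$, each fit $\theta=\theta^a$ is stable. Moreover,
$$\Delta_k\theta=\tilde K_k\,\Delta_kr_k,\qquad\|\tilde K_k-K_k\|\le C\chi_k,\qquad|\tilde c_k-c_k|\le C\zeta_k, \tag{A.6}$$
where $\tilde K_k$ and $\tilde c_k$ come from admissible weights that depend on $k$. Also,
$$\|\Delta_k\theta\|^2\le CP_{kk}(a),\qquad\sum_k\sum_{j\ne k}(\Delta_k\theta_j)^4\le Cn\xi^2. \tag{A.7}$$

**Proof of Lemma P.** For $l\ne k$, write $\Delta_kr_l=-\tilde\Lambda_l\Delta_k\theta_l$ with secant slopes $\tilde\Lambda_l$, and put $\tilde\Lambda_k=\Lambda_k$. Since $X(a)'\Delta_kr=0$, we obtain the identity in (A.6), and hence the first bound in (A.7). It follows that $\sum_l(\tilde\Lambda_l-\Lambda_l)^2\le C$, and Lemma R(ii) completes (A.6). Thus $|\Delta_k\theta_j|\le C\chi_k$ for $j\ne k$, which gives the second bound in (A.7).

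Using tangent slopes instead, we obtain $\Delta\theta=J(D+\mathcal N)$, where $D$ is bounded and diagonal and $|\mathcal N_{lk}|\le C(\Delta_k\theta_l)^2$. The absolute column sums of $\mathcal N$ are at most $C\kappa$, and its absolute row sums are at most $C\|\Delta\theta\|^2$. By Schur's test,
$$\|\Delta\theta\|\le C+C\sqrt\kappa\,\|\Delta\theta\| .$$
For small $\kappa$, this proves stability. □

In particular, $\Lambda^a$ and $v^a$ are stable. The quantity $z_j^a$ is the $z_j$ of (A.3) with $(J_1,D,J_2)=(J^a,v^a,J^0)$.

**Lemma F.** Equations (3.2)–(3.3) have a unique solution in $\mathcal B$, and their iterations converge geometrically. The nonrandom equations
$$h^a=Ec^a,\qquad s^0=\max(Ez^0,0),\qquad s^q=Ez^q \tag{A.8}$$
also have a unique solution in $\mathcal B$. For that solution and every $p\ge2$,
$$\Big\|\,\|\hat h^a-h^a\|+\|\hat s^a-s^a\|+\|\hat u^a-u^a\|\,\Big\|_p\le C\sqrt n\,\xi .$$

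**Proof of Lemma F.** We have $0\le c_j^a\le C\kappa$ and $|z_j^a|\le C\kappa$, so the iterations preserve $\mathcal B$. Differentiating (3.1) shows that the differential of $\theta^0$ is $J^0$ times the differential of $f^0$ with respect to the parameters. Hence $\theta^a,u^a,\Lambda^a,v^a$ are $C$-Lipschitz in the parameters, in Euclidean norm.

For diagonal $\mathcal D$, we have $\|J\mathcal D\|_F^2\le C\kappa\sum_l\mathcal D_l^2$. By (A.5), the matrices $J^0$ and $H=J^av^aJ^0$ are therefore $C\sqrt\kappa$-Lipschitz in Frobenius norm. Their diagonal entries are $O(\kappa)$, and
$$z_j^a=\frac{H_{jj}-J_{jj}^aJ_{jj}^0v_j^a}{(1-\Lambda_j^aJ_{jj}^a)(1-\Lambda_j^0J_{jj}^0)} .$$
Thus $c^a$ and $z^a$ are $C\sqrt\kappa$-Lipschitz, and so are their expectations. Both systems are contractions.

The distance between their fixed points is at most $C\sum_a(\|c^a-Ec^a\|+\|z^a-Ez^a\|)$, evaluated at the solution of (A.8). Lemma R(i,iii) gives $\|\Delta c^a\|_F^2+\|\Delta z^a\|_F^2\le Cn\xi^2$. Now apply (A.1). □

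From here on, quantities without hats are evaluated at the solution of (A.8). Put
$$u_j=(u_j^0,u_j^q),\qquad S_j^{ab}=cov(u_j^a,u_j^b),\qquad\bar K_j^a=EK_j^a,\qquad\theta_{[j]}^a=\theta^a-\bar K_j^ar_j^a .$$
The $j$th coordinate of $\theta_{[j]}^a$ is $u_j^a$. Let $u_j^*$ be a normal vector, independent of $y$, with the mean and covariance of $u_j$.

**Lemma S.** There are nonrandom $\epsilon_j$ with $\sum_j\epsilon_j^2\le Cn\xi^2$ such that:

(i) if the first and second derivatives of $\phi(y,u^0,u^q)$ are bounded by one, then
$$\Big\|cov\big(\theta_{[j]}^a,\phi(y_j,u_j)\big)-\sum_bcov\big(\theta_{[j]}^a,u_j^b\big)\,E[\partial_{u^b}\phi(y_j,u_j)]\Big\|\le\epsilon_j;$$

(ii) if its third derivatives are bounded by one as well, then $|E\phi(y_j,u_j)-E\phi(y_j,u_j^*)|\le\epsilon_j$.

**Proof of Lemma S.** (i) Let $\tilde y,\tilde y'$ be independent copies of $y$. Let $\nabla_kF$ be the value of $F$ with argument $k$ set to $\tilde y_k$, minus its value with that argument set to $\tilde y_k'$. Obtain $y^t$ from $y$ by keeping each coordinate with probability $t$ and otherwise redrawing it independently. Differentiating $E[F(y^t)\Phi(y)]$ in $t$ gives
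$$cov(F,\Phi)=\frac12\int_0^1\sum_kE\big[\nabla_kF(y^t)\,\nabla_k\Phi(y)\big]\,dt. \tag{A.9}$$
We apply this to $F=\theta_{[j]}^a$ and $\Phi=\phi(y_j,u_j)$. All error bounds below are uniform in $t$ and $\phi$.

By (A.6) and $c_k\approx h_k$, we have $\Delta_ku_k=(\tilde c_k-h_k)\Delta_kr_k\approx0$. Hence, by (A.2) and (A.6),
$$\nabla\theta^a=J^a\Theta^a+\mathcal E^a,\qquad E\|\mathcal E^a\|_F^2\le Cn\xi^2,$$
where $\Theta^a$ is diagonal with entries
$$\Theta_k^a=(1+h_k^a\Lambda_k^a)\big[\rho_k^a(\tilde y_k,u_k^a)-\rho_k^a(\tilde y_k',u_k^a)\big].$$

Taylor's formula and (A.7) now give, as arrays in $j$ of vectors indexed by $k\ne j$,
$$(\nabla_k\Phi)_k\approx\sum_b\partial_{u^b}\phi\cdot(\Theta_k^bK_{kj}^b)_k,\qquad(\nabla_kr_j^a)_k\approx-\Lambda_j^a\,(J_{jk}^a\Theta_k^a)_k. \tag{A.10}$$
The matrix with columns $\nabla_k\theta_{[j]}^a$, $k\ne j$, has bounded norm. By (A.2) and (A.10), it agrees, up to a matrix whose norm is $\approx0$, with the corresponding columns of
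$$J^{a(j)}\Theta^a+\mathcal E^a+(\bar K_j^a-K_j^a)\,\Lambda_j^a\,\iota_j'J^a\Theta^a. \tag{A.11}$$
To evaluate the terms $k\ne j$ in (A.9), multiply (A.11), taken at $y^t$, by $\partial_{u^b}\phi\cdot\Theta^{b(j)}K_j^b$, taken at $y$. There are three contributions.

The first is $\partial_{u^b}\phi\cdot Z_j^{ab}$, where $Z_j^{ab}$ is the $Z_j$ of (A.3) with
$$J_1=J^a(y^t),\qquad D=\Theta^a(y^t)\Theta^b(y),\qquad J_2=J^b(y).$$
The weights are stable functions of the independent arguments $(y_k,y_k^t,\tilde y_k,\tilde y_k')$. By (A.4), the expectation is $\approx E[\partial_{u^b}\phi]\,E[Z_j^{ab}]$.

The second is $\approx0$. Indeed, the vectors $\Theta^{b(j)}K_j^b$ are the columns of $\Theta^b(K^b-\mathrm{dg}\,K^b)$. This matrix has bounded operator norm, so its product with $\mathcal E^a$ has Frobenius norm at most $C\|\mathcal E^a\|_F$.

The third is $\bar K_j^a-K_j^a$ times a bounded scalar. Its expectation is $\approx0$ by (A.4).

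For the remaining term $k=j$, (A.6) gives $\nabla_j\theta_{[j]}^a\approx(K_j^a-\bar K_j^a)\nabla_jr_j^a$, while $\nabla_j\Phi$ is bounded. Its expectation is again $\approx0$ by (A.4).

This proves the claim with $\frac12\int_0^1E[Z_j^{ab}]\,dt$ in place of $cov(\theta_{[j]}^a,u_j^b)$. Taking $\phi=u^b$ shows that these two vectors may be interchanged.

(ii) Let $\mu=Eu_j$ and $W_t(u)=\mu+\sqrt t\,(u-\mu)+\sqrt{1-t}\,(u_j^*-\mu)$. Put $\phi_a(y,u)=E[(\partial_{u^a}\phi)(y,W_t(u))]$. Gaussian integration by parts gives
$$\frac d{dt}E\phi\big(y_j,W_t(u_j)\big)=\frac1{2\sqrt t}\sum_a\Big\{cov\big(u_j^a,\phi_a(y_j,u_j)\big)-\sum_bS_j^{ab}E[\partial_{u^b}\phi_a(y_j,u_j)]\Big\}.$$
Each brace is bounded by coordinate $j$ of (i). Integrate over $t$ and double $\epsilon_j$. □

**Lemma V.** Under Condition W, $Eu_j^0\approx\eta_j$ and $S_j^{0a}\approx s_j^a$.

**Proof of Lemma V.** We omit the superscript $0$, and the subscript $j$ on scalars. Put
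$$\bar w^a=Ew^a,\quad\bar z=Ez^a,\quad S=S^{0a},\quad\delta^a=S-\bar z,\quad d=\frac{\bar w}{1-h\bar w}.$$
Because $S^{00}\ge0$, both $|S-s^a|$ and $|\bar z-s^a|$ are at most $|\delta^a|$. Since $d\ge E\Lambda/2$, the nonrandom matrix $\bar J=X(X'dX)^{-1}X'$ has bounded norm. We shall compare $cov(\theta^a,\theta)$ with the mean of $H=J^av^aJ$.

*The covariance.* Put $\varepsilon=r+d\theta=(1+dh)(r+\bar wu)$. As $X'r=0$, we have $\theta=\bar J\varepsilon$. The derivative of $\varepsilon_j$ in $u_j^0$ has mean zero. Lemma S(i) therefore gives $cov(\theta_{[j]}^a,\varepsilon_j)\approx0$. It also gives $cov(r^a,u)\approx-\bar w^aS$ and $cov(r,u^a)\approx-\bar wS$. Hence $cov(\theta^a,\theta)=\Gamma_1\bar J$, where
$$\Gamma_1\iota_j\approx(1+dh)\big[cov(r,r^a)-\bar w\bar w^aS\big]\bar K_j^a. \tag{A.12}$$
For the diagonal entries, the same relations give
$$cov(\theta_j^a,\theta_j)\approx S(1-h\bar w-h^a\bar w^a)+hh^a\,cov(r,r^a). \tag{A.13}$$

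*The mean of $H$.* From $J=\bar J+J(d-\Lambda)\bar J$, we get $EH=\Gamma_2\bar J$, where $\Gamma_2=E[J^av^a+H(d-\Lambda)]$. By (A.2), (A.3) and Lemma R(iii), we have $J^a\iota_j\approx(1-h^aw^a)K_j^a$ and
$$H\iota_j\approx(1-hw)\Big\{Z_j+\big[hv^a(1-h^aw^a)-w^a\bar z\big]K_j^a\Big\}. \tag{A.14}$$
Now use the identities
$$\begin{aligned}(d-\Lambda)(1-hw)&=(1+dh)(\bar w-w),\\ 1+h(1+dh)(\bar w-w)&=(1+dh)(1-hw),\\ v^a(1-hw)(1-h^aw^a)&=rr^a-s^aww^a .\end{aligned}$$
The coefficient of $Z_j$ in $H(d-\Lambda)\iota_j$ has mean zero. Writing $\gamma=E[rr^a]+(\bar z-s^a)E[ww^a]$, we obtain from (A.4) that
$$\Gamma_2\iota_j\approx(1+dh)\big[\gamma-\bar w\bar w^a\bar z\big]\bar K_j^a. \tag{A.15}$$
Coordinate $j$ of (A.14) gives
$$EH_{jj}\approx\bar z(1-h\bar w-h^a\bar w^a)+hh^a\gamma. \tag{A.16}$$

*Comparison.* We have $|cov(r,r^a)-\gamma|\le C(|Er|+|\delta^a|)$ for each $j$, and $\|\bar K_j^a\|\le C\sqrt\kappa$. Thus (A.12) and (A.15) imply
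$$\|cov(\theta^a,\theta)-EH\|_F\le C\sqrt\kappa\,(\|Er\|+\|\delta^a\|)+C\sqrt n\,\xi .$$
By (A.13) and (A.16), the diagonal of the same matrix has norm at least $\frac12\|\delta^a\|-C\kappa\|Er\|-C\sqrt n\,\xi$. For small $\kappa$, therefore,
$$\|\delta^a\|\le C\sqrt\kappa\,\|Er\|+C\sqrt n\,\xi. \tag{A.17}$$

*The mean of the fit.* Put $\mu_j=Eu_j^0$. By Lemma S(ii) and the affine dependence of $\psi$ on $y$,
$$Er_j\approx E\psi\big(g_j,\ \mu_j+(S_j^{00})^{1/2}N,\ s_j^0\big).$$
Replacing $S_j^{00}$ by $s_j^0$ costs $O(|\delta_j^0|)$, because $\partial_u^2\psi$ is bounded. By (2.1) and the mean value theorem, the resulting expression is $-\pi_j(\mu_j-\eta_j)$ with $0<\pi_j\le C$. Since $\|\mu\|+\|\eta\|\le C\sqrt n$, we have $\pi_j\ge1/C$ for all but $\alpha n$ indices.

Substitute $\mu=E\theta-hEr$ and use Condition W. This gives
$$Er=-\frac{\pi}{1-h\pi}\,(E\theta-P\eta)+\nu,\qquad\|\nu\|\le C\big(\|\delta^0\|+\sqrt n\,\xi\big).$$
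The vector $E\theta-P\eta$ belongs to $V$, to which $Er$ is orthogonal. Taking their inner product and using Assumption 2(iii), we find
$$\|E\theta-P\eta\|+\|Er\|\le C\big(\|\delta^0\|+\sqrt n\,\xi\big).$$
Together with (A.17) for $a=0$, this bounds $\|\delta^0\|$, $\|Er\|$ and $\|\mu-\eta\|$ by $C\sqrt n\,\xi$. Then (A.17) gives the same bound for $\|\delta^q\|$. □

### A.2 Proofs of Theorems

We repeatedly use $0\le h_j^q\le CP_{jj}(q)$, which with Assumption 2(ii) gives
$$\sum_jh_j^q\le Cm(q),\qquad\|h^q\|\le Cm(q)/\sqrt n. \tag{A.18}$$
Thus a nonrandom array that is $\approx0$ contributes $O(m(q)\xi)$ when summed with the weights $h_j^q$.

**Proof of Theorem Ag.** We have $cov(y_j,\theta_j^q)=cov(y_j,u_j^q)+h_j^q\,cov(y_j,r_j^q)$. By (A.6), (A.1) and Lemma R(iii),
$$|cov(y_j,u_j^q)|=\tfrac12\big|E[\Delta_jy_j\,\Delta_ju_j^q]\big|\le CE|\tilde c_j-h_j^q|\le C(E\zeta_j^2)^{1/2}.$$
By the Cauchy–Schwarz inequality and Lemma R(i), these terms sum to at most $Cm(q)\sqrt\xi$. For the other terms, apply Lemma S(ii) to $(y-g_j)\rho(y,u^q,h_j^q)$ and use (A.18). □

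**Proof of Theorem Fg.** By Bernstein's inequality, $\Psi$ and its derivatives up to order three are bounded by $\mathcal M=Ce^{CT^2}$. By (3.4), $\mathcal M=\xi^{-o(1)}$. Put
$$\Omega^*(q)=\sum_jh_j^q\,\Psi(y_j,u_j^0,u_j^q;s_j^0,s_j^q,h_j^q).$$

Apply (A.1) and Lemma R to the vector with entries $c_j^q/\sqrt{P_{jj}(q)}$. The Cauchy–Schwarz inequality then gives $\|\sum_j|c_j^q-h_j^q|\,\|_p\le Cm(q)\sqrt\xi$. With Lemma F and (A.18),
$$\|\hat\Omega(q)-\Omega^*(q)\|_p\le C\mathcal M\,m(q)\sqrt\xi .$$
The values of $\Psi/\mathcal M$ in $\Omega^*(q)$ form a stable vector. So (A.1) gives
$$\|\Omega^*(q)-E\Omega^*(q)\|_p\le C\mathcal M\|h^q\|\le C\mathcal M\,m(q)\,\xi .$$

In $E\Omega^*(q)$, replace $u_j$ by $u_j^*$ and $(s_j^0,s_j^q)$ by $(S_j^{00},S_j^{0q})$. By Lemmas S and V, the cost is at most $C\mathcal M\,m(q)\xi$. For a bounded function $F$ with bounded spectrum, termwise integration of its Taylor series gives
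$$EF(u_j^*)=\Big[\exp\Big(\tfrac12S_j^{00}\partial_u^2+S_j^{0q}\partial_u\partial_{u'}+\tfrac12S_j^{qq}\partial_{u'}^2\Big)F\Big](Eu_j).$$
The operator in $\Psi$ cancels the first two terms in this exponent. After the replacements, the mean of the $j$th value of $\Psi$ is therefore exactly
$$E\big[y_j\rho(y_j,u_j^{*q},h_j^q)\big]-G_T(Eu_j^0)\,E\big[\rho_T(y_j,u_j^{*q},h_j^q)\big].$$

Now $|G_T-G|+|\rho_T-\rho|\le C/T$, and $G(Eu_j^0)\approx g_j$ by Lemma V. Comparison with Theorem Ag yields
$$\frac{|\hat\Omega(q)-\Omega(q)|}{m(q)}\le\frac CT+\mathcal R_q,\qquad\|\mathcal R_q\|_p\le C\mathcal M\sqrt\xi .$$
By Condition Q, for a sufficiently large fixed $p$,
$$\big\|\max_q\mathcal R_q\big\|_p\le C|Q|^{1/p}\mathcal M\sqrt\xi=O(\xi^{1/4})=o(1/T).\qquad\square$$

**Proof of Corollary Fv.** Repeat the preceding proof with $\rho(y,u',c)$ replaced by $y$, and with the nonrandom weights $\omega_j$ replacing the outer factors $c_j^q$ and $h_j^q$. Bounds (A.18) then hold for $|\omega_j|$ with $n$ in place of $m(q)$. The Gaussian mean becomes $E[y_j^2]-G_T(Eu_j^0)g_j$. It differs from $\sigma_j^2$ by $O(1/T)$ plus an array that is $\approx0$. □

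**Proof of Theorem Og.** Put $W_q=e'(\theta^q-\eta^0)$, so that $EW_q=\Omega(q)$. The definitions of $\ell$ and $\mathcal L$ give
$$\tfrac n2AIC_g^F(q)=L(q)+\big(\hat\Omega(q)-W_q\big)+\big(e'(\eta-\eta^0)-\ell(\eta)\big). \tag{A.19}$$
The last term does not depend on $q$.

Since $P(q)e=P(q)(G(\theta^q)-G(\eta^q))$, we have $\|P(q)e\|\le C\|\theta^q-\eta^q\|$. Strong convexity of $\mathcal L$ on the ball of Lemma E therefore gives
$$L(q)\ge\mathcal L(\eta^q)+\|P(q)e\|^2/C,\qquad\|\eta^q-\eta^0\|^2\le C\mathcal L(\eta^q).$$
By Assumption 2(i,iii), $\alpha m(q)/B\le E\|P(q)e\|^2\le m(q)$. The inequality of Whittle (1960) bounds the $L^p$ norm of a centered quadratic form in $e$ by $C$ times the Frobenius norm of its matrix. For $\|P(q)e\|^2$ this bound is $C\sqrt{m(q)}\le C\sqrt{R(q)}$.

Next,
$$\Delta_kW_q=\Delta_ky_k\,(\theta_k^q-\eta_k^0+\Delta_k\theta_k^q)+(P(q)e)'\Delta_k\theta^q .$$
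Lemmas E and P give $\sum_k(\Delta_kW_q)^2\le C(R(q)+\|P(q)e\|^2)$. Hence $\|W_q-\Omega(q)\|_p\le C\sqrt{R(q)}$ by (A.1).

Take $p=2k$, where $k$ is the exponent in the statement. Markov's inequality and a union bound show that
$$\max_q\frac{|W_q-\Omega(q)|}{R(q)}\to^P0,\qquad\Pr\Big\{\min_q\frac{L(q)}{R(q)}\ge\frac1C\Big\}\to1 .$$
With Theorem Fg, it follows that $\epsilon_n=\max_q|\hat\Omega(q)-W_q|/L(q)\to^P0$. Finally, (A.19) implies $(1-\epsilon_n)L(\hat q)\le(1+\epsilon_n)\min_qL(q)$. □

**Proof of Proposition D.** Constants now depend on $B_0$, and in the bound on $\Xi(\lambda)$ also on $\lambda$. By Gaussian concentration, the rows are uniformly sub-Gaussian. A matrix with $n'$ independent isotropic sub-Gaussian rows has all singular values within $C\sqrt m+t$ of $\sqrt{n'}$, except with probability $2e^{-t^2/C}$ (Vershynin 2012, Theorem 5.39).

Take $\alpha$ and $\kappa_1$ small. A union bound gives an event $\mathcal X$, of probability at least $1-Ce^{-n/C}$, on which $\|X\|\le2\sqrt n$ and every submatrix with at least $(1-\alpha)n-1$ rows has smallest singular value at least $\sqrt n/2$. This gives Assumption 2(iii).

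Write $X(q)=XO_q$, where $O_q$ is nonrandom with orthonormal columns. On $\mathcal X$ we have $P_{ii}(q)\le4\|O_q'x_i\|^2/n$. Gaussian concentration of $\|x_i\|$ gives (i). The variables $\|O_q'x_i\|^4/m(q)^2$ are independent over $i$ and have bounded moments of every order. Their average therefore exceeds its mean by one with probability smaller than any power of $1/n$. A union bound over $Q$ completes (ii).

To bound $\Xi(\lambda)$, fix the two models, the three weight matrices, a unit vector $\omega$, and indices $l(j)\ne j$. Put
$$F(X)=\sum_j\omega_j\,(J_1DJ_2)_{l(j),j}.$$
On $\mathcal X$, the resolvent identity shows that $F$ is $C/\sqrt n$-Lipschitz in Frobenius norm. Extend it to all matrices with the same Lipschitz constant. By Gaussian concentration, the extension differs from its median by more than $t$ with probability at most $2e^{-nt^2/C}$.

The median is bounded. Indeed, on $\mathcal X$, formula (A.3) expresses $(J_1DJ_2)_{lj}$ as a combination, with bounded coefficients, of entry $l$ of $K_{1,j}$ and entry $l$ of $Z_j$. Each of these has the form $b'x_j$, where $b$ depends only on the other rows and $\|b\|\le C/\sqrt n$ on $\mathcal X$. Its second moment on $\mathcal X$ is thus at most $C/n$. Consequently $E[F^2;\mathcal X]\le C$.

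Take a union bound over the pairs of models, the at most $n^n$ choices of $l(\cdot)$, a $1/2$-net of vectors $\omega$, and entrywise $1/n$-nets of the weights. There are at most $e^{Cn\log n}$ choices, so $t=C\sqrt{\log n}$ suffices. Rounding the weights changes $J_1DJ_2$ by $O(n^{-1/2})$ in Frobenius norm. Hence $n\Xi(\lambda)\le C\log n$.

All failure probabilities can be made summable in $n$. The Borel–Cantelli lemma, applied along a sequence $\lambda\downarrow0$, finishes the proof. □

**Proof of Theorem I.** In a group with mean $g$, the number $k$ of outcomes equal to $3/4$ is binomial with parameters $\tau$ and $2g-1/2$. The fitted index of the dummy model is $t_k=G^{-1}(1/4+k/(2\tau))$. Its expected loss per observation, minus that of the index zero, is
$$\delta(g)=E_g[A(t_k)]-A(0)-g\,E_g[t_k].$$

Both expectations are polynomials in $g$ of degree at most $\tau$. The coefficient of $g^\tau$ in $E_g[t_k]$ is $2^\tau$ times the $\tau$th forward difference of $t_0,\dots,t_\tau$. It is positive, because every odd derivative of the logit function is positive. Thus $\delta$ has degree exactly $\tau+1$.

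Clearly $\delta(1/2)>0$. For large $\tau$, we have $\delta(1/3)=\delta(2/3)<0$, since the loss per observation of the group fit tends to zero. Take $\tau+2$ equally spaced points from $1/3$ to $2/3$; the middle one is $1/2$. By continuity, there is a probability measure $\nu$, symmetric about $1/2$ and charging all these points, with $\int\delta\,d\nu=0$.

Let $\nu_1$ be the signed measure that takes the $(\tau+1)$th difference on these points. It annihilates polynomials of degree at most $\tau$, but not $\delta$. For small $\gamma>0$, the measures $\nu_\pm=\nu\pm\gamma\nu_1$ are probability measures. They have mean $1/2$ and the same first $\tau$ moments, while $\int\delta\,d\nu_+$ and $\int\delta\,d\nu_-$ are nonzero with opposite signs.

Draw the group means independently from $\nu_+$, or from $\nu_-$. The probability of any outcome pattern in a group is a polynomial of degree $\tau$ in $g$. Hence $y$ has the same distribution under both schemes.

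By the law of large numbers, the fitted intercept tends to zero, and the two losses divided by $n$ converge to finite nonnegative limits. The difference of these limits is $\int\delta\,d\nu_\pm$. So for some $\epsilon>0$, with probability tending to one, one model is worse by a factor of at least $1+\epsilon$ under $\nu_+$, and the other model is worse by that factor under $\nu_-$.

A rule has the same selection probabilities under both schemes. Under one of them it therefore chooses the worse model with probability at least $1/2-o(1)$. This probability is an average over members of $\mathcal P_n$, and the supremum is at least as large. □
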